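# Student meets Hörmander: how many modes can a heavy-tailed product of experts have?

Claude

*Autonomous unpublished manuscript*

## Abstract

Products of $t$-distributed experts were recently proposed as a variational family that can model both heavy tails and multiple modes. We ask how far it can do the two at once. We prove that a product on $\mathbb R^D$ with $\nu$ degrees of freedom can place non-vanishing mass on at most $\binom{D+\lfloor\nu\rfloor}{D}$ well-separated modes, and that this number is attained for every $D$ and every $\nu>0$. The bound is uniform in the number of experts and in their locations and scales. For modes at generic locations and $\nu\ge1$, the exact count drops to $D+\lfloor\nu\rfloor$. The proof uses the Feynman latent variables to find a stable ellipsoid at each mode, and then uses Hörmander's $L^2$ estimate to turn separated ellipsoids into linearly independent polynomials of low degree. We also show that the family is universal in forward KL divergence under mild conditions, but is not universal in any Rényi divergence of order greater than one.

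## 1 Introduction

Variational inference approximates a target density by a member of a tractable family, so its accuracy is limited by what the family can express. Cai, Gower, Blei and Saul [1] introduced a family whose members are weighted products of experts (PoE), each expert proportional to a multivariate $t$-distribution. They used a Feynman identity to sample from these products and score matching to fit their weights. Their examples include skewed, heavy-tailed and multimodal targets, and they suggest using the fitted products as proposals for sampling.

In a mixture of $t$-distributions, one can add a mode without changing the tail exponent. In a product, every expert makes the tails lighter. It is not obvious that this limits the number of modes, because the weights are real numbers. A product may contain arbitrarily many experts of tiny weight, at unrelated scales, and one elongated expert may contribute to many modes.

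In this paper we determine the exact trade-off. The number of well-separated modes that can carry mass equals the dimension of the space of polynomials in $D$ variables of degree at most $\nu$. For example, a product with tails heavier than Cauchy has one such mode, and a product with Cauchy tails has at most $D+1$. The earlier bounds that we know of count critical points, and they grow without limit with the number of experts (Appendix B).

This trade-off also constrains a user who leaves $\nu$ free. An importance sampler has finite variance only if its proposal has heavy enough tails. We deduce that, for certain finite mixtures of $t$-distributions, every PoE is a poor proposal, however its experts are selected and weighted.

## 2 Latent ellipsoids for products of experts

We first convert a probabilistic statement, that a PoE puts mass in some region, into a geometric one. The results of this section are proved in Appendix C.

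### 2.1 Products of $t$-experts and their tails

As in [1], a PoE is a density $q=f/Z$ on $\mathbb R^D$ with

$$f(z)=\prod_{k=1}^K A_k(z)^{-\alpha_k},\qquad A_k(z)=1+(z-\mu_k)^\top\Lambda_k(z-\mu_k),$$

where $\alpha_k>0$, $0\ne\Lambda_k\succeq0$ and $Z=\int f<\infty$. Any nonconstant quadratic with positive infimum is a multiple of such an $A_k$, so it can serve as an expert.

Write $a=\sum_k\alpha_k$. The *degrees of freedom* of $q$ are $\nu(q)=2a-D>0$, and $q$ decays like $|z|^{-D-\nu(q)}$ in almost every direction. Let $\mathcal Q$ be the set of all PoEs, with any $K$, and let $\mathcal Q_\nu$ contain those with $\nu(q)\le\nu$. Both sets are affine invariant. We fix $\nu>0$ and put

$$N=\binom{D+\lfloor\nu\rfloor}{D},\qquad \bar a=\tfrac12\big(D+\lfloor\nu\rfloor+1\big).$$

Replacing $\Lambda_k$ by $\Lambda_k+\varepsilon I$ preserves $\nu(q)$, and the resulting densities tend to $q$ in total variation as $\varepsilon\downarrow0$. Our upper bounds are uniform in the $\Lambda_k$. So in this section, and in the proofs of those bounds, we assume that every $\Lambda_k\succ0$ and that $D/2<a\le\bar a$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $D$, $\nu$ and an exponent $\eta\in(0,\frac14]$.

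### 2.2 Ellipsoids and their masses

An *ellipsoid* $E=(x,S)$, with center $x$ and shape $S\succ0$, is the set where $(z-x)^\top S^{-1}(z-x)\le1$. Its dilate is $tE=(x,t^2S)$, and it defines an expert

$$Q_E(z)=1+(z-x)^\top S^{-1}(z-x).$$

For a nonnegative quadratic $A$, let $A(E)$ be the mean of $A$ under $\mathcal N(x,S)$. Thus $A_k(E)=A_k(x)+\operatorname{tr}(\Lambda_kS)$. As a proxy for the integral of $f$ over $E$, we define the *mass*

$$m(E)=|S|^{1/2}\prod_k A_k(E)^{-\alpha_k}.$$

An affine change of coordinates multiplies $m$ and $Z$ by the same Jacobian. We often use the *frame of $E$*, in which $E=(0,I)$.

Let $\Sigma_E$ be the second-moment matrix of $(1,z)$ under $\mathcal N(x,S)$. We compare ellipsoids by

$$\rho(E,E')=\min\{\rho\ge1:\ \rho^{-1}\Sigma_E\preceq\Sigma_{E'}\preceq\rho\,\Sigma_E\}.$$

This quantity is symmetric and affine invariant, and $\log\rho$ satisfies the triangle inequality. For concentric ellipsoids with $S'\succeq S$, it is the largest eigenvalue of $S^{-1}S'$. We also have

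$$A(E')\le\rho(E,E')\,A(E),\qquad \rho\big(E,(x',S)\big)\le(1+r)^2\quad\text{for }x'\in rE. \tag{1}$$

The first bound holds because $A(E)$ is linear and monotone in $\Sigma_E$. For the second, in the frame of $E$ the moment matrix of $(x',I)$ is $XX^\top$, where $X$ is a shear and $\|X^{\pm1}\|\le1+|x'|$.

The extreme eigenvalues of $\Sigma_E$ satisfy

$$\sigma_-\le1\le\sigma_+,\qquad |S|=|\Sigma_E|\le\sigma_-\sigma_+^D. \tag{2}$$

For a fixed PoE, it follows that $m(E)=O(\sigma_-^{1/2}\sigma_+^{D/2-a})$. Hence the superlevel sets of $m$ are compact, and all maxima below are attained.

### 2.3 Feynman variables and stable ellipsoids

We extend each expert to complex points $z=x+iy$ by $A_k(z)=A_k(x)+y^\top\Lambda_ky$. Let $\xi_k\sim\mathrm{Gamma}(\alpha_k,1)$ be independent, and define

$$\lambda_k=\frac{\xi_k}{A_k(z)},\qquad H=\sum_k\lambda_k\Lambda_k,\qquad E_z=\big(x,\;yy^\top+H^{-1}\big).$$

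When $z\sim q$ is independent of $\xi$, the joint density of $(\lambda,z)$ is proportional to $\prod_k\lambda_k^{\alpha_k-1}e^{-\lambda_kA_k(z)}$. Thus $z$ given $\lambda$ is Gaussian with covariance $(2H)^{-1}$, and $\lambda/\sum_k\lambda_k$ is the Feynman variable of [1]. We call $E_z$ the *latent ellipsoid*.

Put $u_k=\operatorname{tr}(\Lambda_kH^{-1})/A_k(z)$ and $J=\prod_k(1+u_k)^{\alpha_k}$. The definitions give

$$\sum_k\xi_ku_k=D,\qquad A_k(E_z)=(1+u_k)A_k(z),\qquad f(z)\le J\,m(E_z)\,|H|^{1/2}, \tag{3}$$

with equality in the last relation when $z$ is real. The next two results control $J$ and $|H|$ with no dependence on $K$.

> **Result 2.1 (Density from ellipsoids).** For every $z\in\mathbb C^D$ we have $\mathbb E_\xi\log J\le2D$. Consequently, $f(z)^2\le C\,\mathbb E_\xi\big[m(E_z)^2|H|\big]$.

> **Result 2.2 (Slow growth).** Let $(\mathbb F,\tau)$ be $(\mathbb R,1)$ or $(\mathbb C,2)$. For every ellipsoid $E$,
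> $$\int_{\mathbb F^D}\mathbb E_\xi\big[|H|^{\tau/2}\rho(E_z,E)^{-\eta}\big]\,dz\le C.$$

For $M\ge1$, call $E$ *$(\eta,M)$-stable* if

$$m(E')\le M\rho(E,E')^{\eta}\,m(E)\qquad\text{for all ellipsoids }E'.$$

Slow growth forces most latent ellipsoids to be stable.

> **Result 2.3 (Mass implies stability).** If $z\sim q$, then $E_z$ is $(\eta,M)$-stable with probability at least $1-CM^{-c}$. Moreover, if $U=(x,S)$ and $s>0$ satisfy $q(U)>2/s+CM^{-c}$, then some $(\eta,M)$-stable ellipsoid has its center in $U$ and shape $\preceq s^2S$.

## 3 Counting the modes of a product of experts

Local maxima are the wrong objects to count, since a narrow expert of tiny weight creates one while moving almost no mass. We count well-separated regions that carry mass, and we allow each region its own size and shape.

### 3.1 Mode-counting theorem

> **Theorem 3.1.** Let $D\ge1$, $\nu>0$ and $N=\binom{D+\lfloor\nu\rfloor}{D}$.
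>
> (a) There are $C,c>0$, depending only on $D$ and $\nu$, with the following property. If $R\ge1$ and the ellipsoids $RU_0,\dots,RU_N$ are pairwise disjoint, then
> $$\min_{0\le i\le N}q(U_i)\le CR^{-c}\qquad\text{for every }q\in\mathcal Q_\nu.$$
> In particular, a weak limit of members of $\mathcal Q_\nu$ has at most $N$ atoms.
>
> (b) Some probability measure supported on exactly $N$ points is a weak limit of members of $\mathcal Q_\nu$.

The proof of (a) has three ingredients. First, Result 2.3 supplies a stable ellipsoid at each mode. Second, a small modification of the product makes $f^2$ concentrate near each of these ellipsoids as a measure on $\mathbb C^D$. Third, because $-\log f$ is plurisubharmonic, Hörmander's estimate approximates the indicator of each mode by an entire function in $L^2(f^2)$. Heavy tails force these functions to be polynomials of degree at most $\lfloor\nu\rfloor$, so at most $N$ of them are independent. Appendix D gives the complete proof.

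For (b), we place an expert of weight $\frac12$ along each of $D+\lfloor\nu\rfloor$ hyperplanes in general position. As the experts narrow, the mass collects at the $N$ vertices of the arrangement.

### 3.2 Modes in general position

The extremal example works because each hyperplane serves many modes. A target rarely has its modes so conveniently placed.

> **Theorem 3.2.** Let $x_1,\dots,x_n\in\mathbb R^D$.
>
> (a) Suppose that $n>D+\nu$ and that no hyperplane contains $D+1$ of the points. Then
> $$\min_i q\big(\{z:|z-x_i|\le r\}\big)\le Cr^c\qquad\text{for all }q\in\mathcal Q_\nu\text{ and }r>0,$$
> where $C$ and $c$ depend only on $D$, $\nu$ and the points.
>
> (b) Suppose that $\nu\ge1$ and $n=D+\lfloor\nu\rfloor$. For almost every choice of the points, some weak limit of members of $\mathcal Q_\nu$ has an atom at each $x_i$.

## 4 Consequences for approximation

We now allow all of $\mathcal Q$, with no restriction on $K$ or $\nu(q)$. Let $\psi$ be the standard Cauchy density on $\mathbb R^D$. In the forward KL divergence, one of the metrics reported in [1], the trade-off can be evaded.

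> **Theorem 4.1.** If $p$ has finite mean and $\mathrm{KL}(p;\psi)<\infty$, then $\inf_{q\in\mathcal Q}\mathrm{KL}(p;q)=0$.

The approximations in the proof have $\nu(q)\to\infty$, so their far tails are very light. Such tails are penalized by the Rényi divergence

$$\mathscr R_s(p;q)=\frac1{s-1}\log\int p^sq^{1-s},\qquad s>1.$$

In particular, $e^{-\mathscr R_2(p;q)}$ is the asymptotic relative effective sample size when $q$ is an importance proposal for $p$.

> **Theorem 4.2.** Let $s>1$, $\nu_0>0$ and $\nu=s\nu_0/(s-1)$. Take distinct points $x_1,\dots,x_n$ that either number more than $\binom{D+\lfloor\nu\rfloor}{D}$ or satisfy the hypotheses of Theorem 3.2(a). Let $p_\Delta$ be the equal mixture of unit-scale $t$-distributions with $\nu_0$ degrees of freedom centered at the points $\Delta x_i$. Then
> $$\inf_{q\in\mathcal Q}\mathscr R_s(p_\Delta;q)\ge c\log\Delta-C\qquad(\Delta\ge1),$$
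> with $c,C>0$ independent of $\Delta$.

For example, take seven components with $\nu_0=2$ in the plane, no three centers collinear. For each $\Delta$, PoEs approximate this target arbitrarily well in forward KL divergence. Yet the relative effective sample size of the best PoE proposal is at most $C\Delta^{-c}$.

## 5 Discussion of contributions, limitations, and future work

We have determined how many separated modes a product of $t$-experts can support with given tails, both for freely chosen and for generic locations. The obstruction lies in the family itself, so better expert selection cannot remove it. Mixtures of products are not subject to it.

Our results have two limitations. The counts are exact, but the constants are far from optimized, and the exponent $c$ in Theorem 3.1 is very small. Also, the bounds are informative only when $\nu$ is moderate, so they say little about targets with nearly Gaussian tails.

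It remains open to find the best exponent $c$. It would also be interesting to know whether a bounded number of modes makes sampling easy, that is, whether all of $\mathcal Q_\nu$ can be sampled in polynomial time for each fixed $\nu$.

# Appendix

## A Overview

Appendix B discusses earlier work. Appendix C proves Results 2.1–2.3, Appendix D proves Theorem 3.1, and Appendix E proves the remaining theorems. Beyond textbook facts, we use Hörmander's estimate and the Donsker–Varadhan formula, each stated where it is applied.

## B Related work

**Products of $t$-distributions.** Products of experts are due to Hinton [2], and $t$-experts appear in [3]. Bayesian econometrics knows these products as poly-$t$ densities [4]. Dickey [5] reduced their moments to integrals of dimension $K-1$. We use the family of [1], and our latent variables are the standard gamma form of theirs.

**Counting critical points.** Buot, Hoşten and Richards [6], building on [7], counted the complex critical points of a generic product of $t$-kernels. There are $2D+1$ when $K=2$ and $2K-1$ when $D=1$. Local maxima of heavy-tailed likelihoods are studied in [8, 9], and those of Gaussian mixtures in [10, 11]. Our extremal example parallels the construction in [10], which places thin Gaussians along hyperplanes.

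**$L^2$ methods.** The idea of producing low-degree polynomials from Hörmander's estimate [12] goes back to Bombieri [13]. The closest earlier result is a standard consequence of Nadel's vanishing theorem [14, 15]: if $P$ is a polynomial and $\beta\deg P=D+\nu$, then the locus in $\mathbb C^D$ where $|P|^{-2\beta}$ is not locally integrable has at most $N$ isolated points. The last step of our proof adapts that argument.

That result does not directly give Theorem 3.1. In our extremal example with $D\ge2$, the limiting non-integrable locus is a union of hyperplanes and has no isolated points. Moreover, our theorem concerns real mass, uniformly over all scales and all $K$. The new work lies in passing from real mass to concentration in $\mathbb C^D$.

**Other tools.** Stability is a multiplicative form of Ekeland's principle [16]. Equation (D3) below is the equation for an M-estimate of scatter [17]. The Cauchy–Binet calculation after it is familiar from volume sampling [18].

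## C Latent ellipsoids: additional details

Write $\Lambda_k=\sum_{j=1}^Dv_{kj}v_{kj}^\top$. For an index $e=(k,j)$, put $k(e)=k$ and $\ell_e(z)=v_e^\top(z-\mu_k)$. Then

$$A_k(z)=1+\sum_j|\ell_{kj}(z)|^2\qquad(z\in\mathbb C^D).$$

A *basis* $B$ is a set of $D$ indices whose vectors $v_e$ are independent. Its *vertex* $z_B$ is the common zero of the $\ell_e$ with $e\in B$.

We need two moment bounds. The first is

$$\mathbb E\,\xi_k^p=\alpha_k\frac{\Gamma(\alpha_k+p)}{\Gamma(\alpha_k+1)}\le C\alpha_k\qquad(\tfrac14\le p\le D). \tag{C1}$$

The second holds for any nondegenerate real Gaussian $z$:

$$\mathbb E\big[(\mathbb EA_k/A_k(z))^{1/4}\big]\le C. \tag{C2}$$

Indeed, $A_k/\mathbb EA_k$ is a convex combination of squares $Y^2$, where each $Y$ is Gaussian or constant and $\mathbb EY^2=1$. Uniformly over such $Y$ we have $\mathbb P(|Y|\le t)\le Ct$, and hence $\mathbb E|Y|^{-1/2}\le C$. Convexity of $r\mapsto r^{-1/4}$ gives (C2).

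### C.1 Density from ellipsoids (Result 2.1)

Fix $z$ and put $h_k=\log(1+u_k)$. By (3), $0\le h_k\le\log(1+D/\xi_k)$. Integration by parts against the gamma density therefore has no boundary terms, and it gives

$$\alpha_k\,\mathbb Eh_k=\mathbb E[\xi_kh_k]-\mathbb E[\xi_k\,\partial_{\xi_k}h_k].$$

We have $h_k\le u_k$. We also have $-\partial_{\xi_k}u_k=\operatorname{tr}\big((\Lambda_kH^{-1})^2\big)/A_k(z)^2\le u_k^2$, so $0\le-\partial_{\xi_k}h_k\le u_k$. Summing over $k$ yields $\mathbb E\log J\le2\,\mathbb E\sum_k\xi_ku_k=2D$.

Since $J\ge1$, Markov's inequality gives $J\le e^{4D}$ with probability at least $\frac12$. The second claim now follows from (3). ∎

### C.2 Slow growth (Result 2.2)

Put $r_k=A_k(z)/A_k(E)$ and $\gamma=\eta/D$. By (1) and (3), every $k$ satisfies

$$\rho(E_z,E)^{-1}\le(1+D/\xi_k)\min(r_k,1/r_k).$$

The Cauchy–Binet formula and $\tau/2\le1$ give

$$|H|^{\tau/2}\le\sum_B|\det v_B|^\tau\prod_{e\in B}\big(\xi_{k(e)}/A_{k(e)}(z)\big)^{\tau/2}.$$

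Define $X_k=\xi_k^{\tau/2}(1+D/\xi_k)^\gamma$ and $\omega(r)=r^{-\tau/2}\min(r,1/r)^\gamma$. The function $\omega$ is decreasing, and $r_{k(e)}\ge|y_e|^2$ for $y_e=\ell_e(z)/\sqrt{A_{k(e)}(E)}$. Using one factor $\rho^{-\gamma}$ for each $e\in B$, we obtain

$$|H|^{\tau/2}\rho(E_z,E)^{-\eta}\le\sum_B|\det v_B|^\tau\prod_{e\in B}X_{k(e)}\,A_{k(e)}(E)^{-\tau/2}\,\omega(|y_e|^2).$$

In the term indexed by $B$, change variables from $z$ to $(y_e)_{e\in B}$. The Jacobian is $|\det v_B|^\tau\prod_{e\in B}A_{k(e)}(E)^{-\tau/2}$, and $\int_{\mathbb F}\omega(|y|^2)\,dy\le C$. So the integral over $z$ is at most

$$C\sum_B\prod_{e\in B}X_{k(e)}\le C\prod_k(1+X_k)^D.$$

Finally, $(1+X_k)^D\le1+C(\xi_k^{1/4}+\xi_k^D)$. By independence and (C1), the last product has expectation at most $\prod_k(1+C\alpha_k)\le e^{Ca}$. ∎

### C.3 Mass implies stability (Result 2.3)

**Step 1.** *We show that for $z\sim q$, every $(\eta,1)$-stable ellipsoid $E$ satisfies*

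$$Z\cdot\mathbb P\big(\rho(E_z,E)\le C\big)\ge c\,m(E). \tag{C3}$$

Work in the frame of $E$, and for the moment draw $z\sim\mathcal N(0,I)$. Each of the nonnegative variables

$$|z|^2,\qquad \big(m(E)/f(z)\big)^{1/a},\qquad(\operatorname{tr}H)^{1/4},\qquad\log J$$

has mean at most $C$. For the second, the AM–GM inequality bounds it by $\sum_k(\alpha_k/a)A_k(z)/A_k(E)$, whose mean is one. The third is at most $\sum_k\xi_k^{1/4}(A_k(E)/A_k(z))^{1/4}$, so (C1) and (C2) apply. The fourth is covered by Result 2.1.

Hence all four are at most $C$ on an event $\mathcal G$ of probability at least $\frac12$. Put $b=\|H^{-1}\|$. On $\mathcal G$ we have $H^{-1}\succeq cI$, and so (1) and (3) give

$$\rho(E_z,E)\le C(1+b),\qquad m(E_z)=f(z)|H|^{-1/2}/J\ge c\,b^{1/2}m(E).$$

Stability implies $b^{1/2}\le C(1+b)^{1/4}$. Thus $b\le C$ and $\rho(E_z,E)\le C$ on $\mathcal G$. On this event we also have $f(z)\ge c\,m(E)$. Since the standard Gaussian density is at most one, $\int f(z)\,\mathbb P_\xi(\mathcal G)\,dz\ge c\,m(E)/2$. This proves (C3).

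**Step 2.** *We bound the average failure of stability.* For any $E$, let

$$G(E)=\max_{E'}\,m(E')\rho(E,E')^{-\eta}.$$

Then $E$ is $(\eta,M)$-stable exactly when $G(E)\le Mm(E)$. By the triangle inequality, a maximizer $E'$ is $(\eta,1)$-stable. Applying (C3) to it gives

$$G(E)\le CZ\,\mathbb E\big[\rho(E,\tilde E)^{-\eta}\big],$$

where $\tilde E$ is the latent ellipsoid of an independent draw from $q$. Now (3), Tonelli's theorem and Result 2.2 yield

$$\mathbb E\left[\frac{G(E_z)}{J\,m(E_z)}\right]=\frac1Z\int_{\mathbb R^D}\mathbb E_\xi\big[G(E_z)|H|^{1/2}\big]\,dz\le C.$$

**Step 3.** *We remove the factor $J$.* Since $z$ given $\lambda$ has covariance $(2H)^{-1}$, we have $u_k\le2\,\mathbb E[A_k\mid\lambda]/A_k(z)$. The AM–GM inequality and (C2) give

$$\mathbb EJ^{1/(4a)}\le\sum_k\frac{\alpha_k}a\,\mathbb E(1+u_k)^{1/4}\le C.$$

Therefore

$$\mathbb P\big(G(E_z)>Mm(E_z)\big)\le\mathbb P(J>\sqrt M)+C/\sqrt M\le CM^{-c}.$$

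For the second claim, work in the frame of $U$. Given any $\lambda$ with $\|H^{-1}\|>s^2$, the point $z$ has variance above $s^2/2$ in some direction, so it lies in $U$ with probability at most $2/s$. Thus, with positive probability, $z\in U$, $H^{-1}\preceq s^2I$ and $E_z$ is stable. ∎

## D Proofs: the mode-counting theorem

### D.1 Statement for stable ellipsoids

In this appendix we set

$$\eta=\frac{\lfloor\nu\rfloor+1-\nu}{8(N+1)}.$$

> **Theorem D.1.** There is $C_1=C_1(D,\nu)\ge1$ with the following property. If $q\in\mathcal Q_\nu$ and $E_0,\dots,E_N$ are $(\eta,M)$-stable, then two of the dilates $C_1M^{C_1}E_i$ intersect.

This implies Theorem 3.1(a). We may assume that $R\ge4C_1^2$. Put $s=\sqrt R/2$ and define $M$ by $C_1M^{C_1}=\sqrt R$. If every $q(U_i)$ exceeded $2/s+CM^{-c}$, then Result 2.3 would give stable ellipsoids with

$$\sqrt R\,E_i\subset(1+R/2)U_i\subset RU_i,$$

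contradicting Theorem D.1. The claim about atoms follows by taking small balls around them.

### D.2 Proof of Theorem D.1

Call $E$ a *$(\kappa,M')$-trap* for a product if

$$m(E')\le M'\rho(E,E')^{-\kappa}m(E)\qquad\text{for all concentric }E'\supset E.$$

Call an ellipsoid *optimal* if it maximizes $m$ among ellipsoids with its center. We fix

$$M'=(D+1)M,\qquad L=(16^{\bar a}M')^{1/\eta},\qquad r_0=2\sqrt{\bar aD},$$

and a number $T\ge4L$ to be chosen in Step 6. Below, the constants $C$ and $c$ do not depend on $M$ or $T$. Steps 1–3 apply to any product that satisfies the conventions of Section 2.1.

**Step 1.** *We show that a trap confines optimal ellipsoids. If $E=(0,I)$ is an $(\eta/2,M')$-trap, $t\ge1$, and $(x,S)$ is optimal with $|x|\le t$, then $S\preceq L^2t^2I$.*

We use two inequalities between concentric ellipsoids. Given shapes $S_1$ and $S_2$, diagonalize them simultaneously, and let $S_1\wedge S_2$ and $S_1\vee S_2$ be their entrywise minimum and maximum in that basis. Passing to this pair preserves the product of the two determinants. For each $k$, it preserves the sum of the two values of $A_k$ and spreads them apart, so their product does not increase. Hence

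$$m(x,S_1\wedge S_2)\,m(x,S_1\vee S_2)\ge m(x,S_1)\,m(x,S_2). \tag{D1}$$

Next, for $S'\succeq t^2I$ we have

$$A_k(0,I)A_k(0,S')-A_k(0,t^2I)A_k(0,S'/t^2)=A_k(0)(1-t^{-2})\operatorname{tr}\big(\Lambda_k(S'-t^2I)\big)\ge0.$$

It follows that

$$\frac{m(0,S')}{m(0,t^2I)}\le\frac{m(0,S'/t^2)}{m(0,I)}. \tag{D2}$$

Now take $S'=S\vee t^2I$. Optimality and (D1) give $m(x,S')\ge m(x,t^2I)$. Both ellipsoids contain the origin, so by (1), moving either center there changes its mass by a factor of at most $4^{\bar a}$. Then (D2) and the trap property give $16^{-\bar a}\le M'\|S'/t^2\|^{-\eta/2}$, which proves the claim.

**Step 2.** *We construct a bounded measure that charges every optimal ellipsoid.* Define

$$\pi=\sum_B\Big(\prod_{e\in B}2\alpha_{k(e)}\Big)\delta_{z_B}.$$

Its total mass is at most $(2\bar aD)^D$. We claim that $\pi(r_0P)\ge\frac12$ for every optimal $P$.

In the frame of $P$, stationarity in the shape says that

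$$\sum_k2\alpha_k\Lambda_k/A_k(P)=I. \tag{D3}$$

For $k=k(e)$, write $(2\alpha_k/A_k(P))^{1/2}\ell_e(z)=g_e^\top z-b_e$. Then

$$\sum_eg_eg_e^\top=I,\qquad|g_e|^2\le2\alpha_{k(e)},\qquad\sum_eb_e^2\le2a.$$

By Cauchy–Binet, the numbers $p_B=(\det g_B)^2$ sum to one. By Hadamard's inequality, $p_B\le\prod_{e\in B}2\alpha_{k(e)}$.

Let $X_i$ be the matrix with rows $g_e^\top$, but with its $i$th column replaced by $(b_e)$. Cramer's rule, Cauchy–Binet and Hadamard give

$$\sum_Bp_B(z_B)_i^2\le|X_i^\top X_i|\le2a.$$

Thus $\sum_Bp_B|z_B|^2\le r_0^2/2$, and the claim follows from Markov's inequality.

**Step 3.** *We find a peak near each trap.* Put $Y=(1+r_0L)T$ and $n_0=\lfloor2(2\bar aD)^D\rfloor+1$, and let $E=(x,S)$ be an $(\eta/2,M')$-trap. We claim that there are $t\in[1,Y^{n_0-1}]$ and an ellipsoid $P$, centered in $tE$ and with shape $\preceq L^2t^2S$, such that

$$m(E')\le C\,m(P)\qquad\text{for every }E'\text{ centered in }TtE. \tag{D4}$$

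Among the $n_0$ disjoint shells $Y^{j+1}E\setminus Y^jE$ with $0\le j<n_0$, one has $\pi$-measure below $\frac12$. Let $t=Y^j$ for that shell, and let $P$ maximize $m$ among ellipsoids centered in $tE$. Step 1 bounds the shape of $P$.

It suffices to prove (D4) for optimal $E'$. Step 1 gives $r_0E'\subset YtE$, and Step 2 gives $\pi(r_0E')\ge\frac12$. So $r_0E'$ cannot lie within the chosen shell, and it must contain a point of $tE$. By (1), moving the center of $E'$ to that point changes its mass by a factor of at most $(1+r_0)^{2\bar a}$. This proves (D4).

**Step 4.** *We modify the product so that it has a strict peak near every $E_i$.*

First multiply $f$ by $\prod_jQ_{E_j}^{-2\eta}$. For concentric $E'\supset E_i$, we have $Q_{E_j}(E')\ge Q_{E_j}(E_i)$ for all $j$. We also have $Q_{E_i}(E')\ge\rho(E_i,E')$ and $Q_{E_i}(E_i)=D+1$. Hence stability makes every $E_i$ an $(\eta,M')$-trap for the new product.

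Next we define *tempering by $(\theta,P)$*, which replaces the current product $f$ by $f^{1-\theta}Q_P^{-\theta(D+1)/2}$. The new mass of $E'=(x',S')$ is

$$m(E')^{1-\theta}\Big[|S'|^{1/2}Q_P(E')^{-(D+1)/2}\Big]^\theta.$$

Tempering has three properties.

- (i) By (1), it changes any ratio $m(E')/m(E)$ by a factor of at most $\rho(E,E')^{2\bar a\theta}$.
- (ii) It improves (D4) to $m(E')\le C\rho(E',P)^{-\theta/2}m(P)$. To see this, work in the frame of $P$, where $Q_P(E')=\operatorname{tr}\Sigma_{E'}$. By (2), the bracket is at most $(\sigma_-/\sigma_+)^{1/2}\le\rho(E',P)^{-1/2}$. At $E'=P$ it equals $(D+1)^{-(D+1)/2}$.
- (iii) It changes the degrees of freedom from $\nu'$ to $(1-\theta)\nu'+\theta$.

Tempering at one peak disturbs the others, so we use rapidly decreasing strengths $\theta_i=\eta\,(32\bar a)^{-i-1}$. For $i=0,\dots,N$ in turn, apply Step 3 to the current product and to $E_i$, obtaining $t_i$ and $P_i$, and then temper by $(\theta_i,P_i)$. Step 3 is always applicable: since $\sum_i2\bar a\theta_i\le\eta/8$, property (i) keeps each $E_i$ an $(\eta/2,M')$-trap.

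Finally, put $O_i=Tt_iE_i$ and multiply the product by $\prod_iQ_{O_i}^{-\delta}$, where $\delta=\theta_N/(8(N+1))$.

The exponent $\theta_i/2$ supplied by (ii) loses at most $\sum_{j>i}2\bar a\theta_j\le\theta_i/8$ to later temperings. By (1), it loses at most $(N+1)\delta\le\theta_i/8$ to the last multiplication. From now on, $f$, $m$, $H$ and $E_z$ refer to the final product. With $\kappa=\theta_N/4$, we have

$$m(E')\le C\rho(E',P_i)^{-\kappa}m(P_i)\qquad\text{for every }E'\text{ centered in }O_i. \tag{D5}$$

At every stage the degrees of freedom $\nu'$ satisfy

$$0<\nu'\le\nu+4\eta(N+1)+2\eta<\lfloor\nu\rfloor+1. \tag{D6}$$

In particular, the total weight never exceeds $\bar a$, as the earlier steps required.

**Step 5.** *We show that $f^2$ concentrates at each peak in $\mathbb C^D$.* For an ellipsoid $E$, let $E^{\mathbb C}=\{z\in\mathbb C^D:Q_E(z)\le2\}$. This is the complex unit ball in the frame of $E$. On it, Cauchy–Schwarz gives $A_k(z)\le2A_k(E)$. Since $T\ge4L$, we have $P_i^{\mathbb C}\subset(\frac12O_i)^{\mathbb C}$, and therefore

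$$\int_{(\frac12O_i)^{\mathbb C}}f^2\ge c\,m(P_i)^2. \tag{D7}$$

Now let $z$ lie in the shell $\Omega_i=O_i^{\mathbb C}\setminus(\frac12O_i)^{\mathbb C}$. Then $E_z$ is centered in $O_i$. Moreover,

$$Q_{t_iE_i}(E_z)\ge Q_{t_iE_i}(z)\ge T^2/4,\qquad Q_{t_iE_i}(P_i)\le2+DL^2,$$

so (1) gives $\rho(E_z,P_i)\ge c\,T^2/L^2$. By Result 2.1 and (D5),

$$f(z)^2\le C\,m(P_i)^2(L/T)^{2\kappa}\,\mathbb E_\xi\big[|H|\,\rho(E_z,P_i)^{-\kappa}\big].$$

Result 2.2, with $\mathbb F=\mathbb C$ and exponent $\kappa$, now yields

$$\int_{\Omega_i}f^2\le C(L/T)^{2\kappa}\,m(P_i)^2. \tag{D8}$$

**Step 6.** *We turn the peaks into independent polynomials.* We use the following case of Hörmander's estimate [12, Lemma 4.4.1]. Let $\varphi$ be a smooth real function on $\mathbb C^D$ whose complex Hessian is at least $h(z)I$, with $h$ positive and continuous. Then for each smooth, compactly supported $\chi$ there is an entire function $F$ with

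$$\int|\chi-F|^2e^{-\varphi}\le2\int h^{-1}|\bar\partial\chi|^2e^{-\varphi}.$$

Take $e^{-\varphi}=f^2$, and write $\|\cdot\|$ for the norm of $L^2(\mathbb C^D,f^2)$. The function $\varphi$ is strictly plurisubharmonic, because in suitable affine coordinates the logarithm of each expert is $\log(1+|z|^2)$, whose complex Hessian is at least $(1+|z|^2)^{-2}I$.

Work in the frame of $O_i$. The expert $Q_{O_i}$ alone makes the Hessian of $\varphi$ at least $(\delta/2)I$ on the unit ball. Let $\chi_i$ be a smooth cutoff supported in this ball, equal to one on the ball of radius $\frac12$, and with $|\bar\partial\chi_i|\le C$. By (D7) and (D8), there is an entire $F_i$ with

$$\|\chi_i-F_i\|^2\le C(L/T)^{2\kappa}\|\chi_i\|^2.$$

This inequality does not depend on the frame. Choose $T=C_2L$, with $C_2\ge4$ so large that the factor on the right is below $1/(N+1)$.

Suppose that the $O_i$ are pairwise disjoint. Taking real parts shows that the $O_i^{\mathbb C}$ are also disjoint, so the $\chi_i$ are orthogonal. For any nonzero $b\in\mathbb C^{N+1}$,

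$$\Big\|\sum_ib_i\frac{F_i-\chi_i}{\|\chi_i\|}\Big\|<|b|=\Big\|\sum_ib_i\frac{\chi_i}{\|\chi_i\|}\Big\|.$$

Hence $F_0,\dots,F_N$ are linearly independent.

On the other hand, $f^2$ is at least a positive multiple of $(1+|z|^2)^{-D-\nu'}$. Monomials are orthogonal on every sphere about the origin, and a monomial is square integrable for this radial weight only if its degree is below $\nu'$. By (D6), each $F_i$ is therefore a polynomial of degree at most $\lfloor\nu\rfloor$. These polynomials form a space of dimension $N$, which is a contradiction.

So two of the $O_i$ intersect. Since $O_i\subset Y^{n_0}E_i$ and $Y^{n_0}\le C_1M^{C_1}$ for a suitable $C_1$, the theorem follows. ∎

### D.3 Proof of Theorem 3.1(b)

Let $n=D+\lfloor\nu\rfloor$. Choose affine functions $\ell_1,\dots,\ell_n$ such that

$$\text{any }D+1\text{ of }1,\ell_1,\dots,\ell_n\text{ are linearly independent}. \tag{D9}$$

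Any $D$ of the $\ell_k$ have a unique common zero, and these $N$ vertices are distinct. The product

$$f_\varepsilon(z)=(1+|z|^2)^{-(\nu-\lfloor\nu\rfloor)/2}\prod_{k=1}^n\big(\ell_k(z)^2+\varepsilon^2(1+|z|^2)\big)^{-1/2}$$

has $\nu$ degrees of freedom.

Map $z$ to the point $w=(1,z)/\sqrt{1+|z|^2}$ of the hemisphere $w_0>0$, and view each $\ell_k$ as a linear form in $w$. Since $dz=w_0^{-D-1}dw$,

$$f_\varepsilon(z)\,dz=w_0^{\nu-1}\prod_k\big(\ell_k(w)^2+\varepsilon^2\big)^{-1/2}\,dw.$$

At any point of the closed hemisphere, those of $w_0,\ell_1,\dots,\ell_n$ that vanish form part of a local coordinate system, by (D9). The factor $w_0^{\nu-1}$ is integrable, and $\int_{-r}^r(y^2+\varepsilon^2)^{-1/2}dy\sim2\log(1/\varepsilon)$ for each $r>0$.

Thus a point where exactly $j$ of the $\ell_k$ vanish has a neighborhood of mass $O(\log^j(1/\varepsilon))$. Every small neighborhood of a vertex has mass asymptotic to a positive multiple of $\log^D(1/\varepsilon)$, with the multiple depending only on the vertex. By compactness, the normalized measures converge to a probability measure supported on exactly the $N$ vertices. ∎

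## E Proofs: general position and approximation

### E.1 Proof of Theorem 3.2

**Part (a).** Choose $\eta\in(0,\frac14]$ with $n(D-4\eta)>D(D+\nu)$. It suffices to treat small $r$. Put $s=t=r^{-1/4}$ and $M=t^\eta$, and suppose that each of the $n$ balls has mass above $2/s+CM^{-c}$. Result 2.3 gives $(\eta,M)$-stable ellipsoids $E_i=(y_i,S_i)$ with $|y_i-x_i|\le r$ and $t^2S_i\preceq rI$.

Call expert $k$ *active at $i$* if $t^2\operatorname{tr}(\Lambda_kS_i)>A_k(y_i)$. Let $v_k$ be a unit top eigenvector of $\Lambda_k$. Activity implies that $|v_k^\top(y_i-\mu_k)|^2<Dr$, so $x_i$ is within $r+\sqrt{Dr}$ of a hyperplane that depends only on $k$. By general position, for small $r$ each expert is active at no more than $D$ indices.

Let $\beta_i$ be the sum of $2\alpha_k$ over the experts active at $i$. Then $\sum_i\beta_i\le D(D+\nu)$. The ratio $A_k(tE_i)/A_k(E_i)$ is at most $t^2$ for an active expert and at most $2$ otherwise. Stability therefore gives

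$$2^{-\bar a}\,t^{D-\beta_i}\le m(tE_i)/m(E_i)\le Mt^{2\eta}=t^{3\eta}.$$

For small $r$, this forces $\beta_i\ge D-4\eta$ for every $i$, contradicting the choice of $\eta$.

**Part (b).** Read indices modulo $n$, and define

$$\ell_j(z)=\det\big[(1,z),(1,x_{j-D+1}),\dots,(1,x_j)\big].$$

Then $x_i$ is a common zero of $\ell_i,\dots,\ell_{i+D-1}$. If (D9) holds, Appendix D.3 gives a weak limit with an atom at each $x_i$.

Condition (D9) says that a certain polynomial in the points is nonzero, so it suffices to find one configuration where it holds. Start from any $\ell'_1,\dots,\ell'_n$ satisfying (D9), and let $x_i$ be the common zero of $\ell'_i,\dots,\ell'_{i+D-1}$. Since $n\ge D+1$, the function $\ell'_{i+D}$ vanishes at $x_{i+1},\dots,x_{i+D}$ but not at $x_i$. Hence any $D$ consecutive points are affinely independent, and each $\ell_j$ is a nonzero multiple of $\ell'_j$. ∎

### E.2 Proof of Theorem 4.1

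For $h$ bounded above and $p$-integrable, put $\Phi(h)=\mathbb E_ph-\log\mathbb E_\psi e^h$. The density $q\propto\psi e^h$ satisfies

$$\mathrm{KL}(p;q)=\mathrm{KL}(p;\psi)-\Phi(h).$$

The Donsker–Varadhan formula states that $\mathrm{KL}(p;\psi)$ is the supremum of $\Phi$ over bounded continuous functions. The functional $\Phi$ ignores additive constants and is continuous under bounded pointwise convergence. Every bounded continuous function is a bounded pointwise limit of trigonometric polynomials, by periodization and Fejér's theorem. It therefore suffices to approach the value $\Phi(h)$ with PoEs when

$$h(z)=-\sum_jb_j\cos(y_j+\phi_j),\qquad y_j=\omega_j^\top z,\quad b_j>0,\quad\omega_j\ne0,$$

and the sum is finite.

For $0<\varepsilon<1$ and an integer $L\ge1$, define

$$P_j(y)=\Big(1+\frac{y^2}{4L^2}\Big)^L+\varepsilon\operatorname{Re}\Big[e^{i\phi_j}\Big(1+\frac{iy}{2L}\Big)^{2L}\Big].$$

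This polynomial is positive on $\mathbb R$, so it factors into positive quadratics. Hence $\psi\prod_jP_j(y_j)^{-b_j/\varepsilon}$ is a product of experts. It equals $\psi e^{\tilde h-g}$, where

$$\tilde h=-\sum_j\frac{b_j}\varepsilon\log\Big(1+\varepsilon\cos\big(2L\arctan\tfrac{y_j}{2L}+\phi_j\big)\Big),\qquad g=\sum_j\frac{b_jL}\varepsilon\log\Big(1+\frac{y_j^2}{4L^2}\Big).$$

Since $\tilde h$ is bounded and $g\ge0$, this product is normalizable, and $\Phi(\tilde h-g)\ge\Phi(\tilde h)-\mathbb E_pg$.

We have $L\log(1+y^2/4L^2)\le|y|/2$. As $p$ has finite mean, dominated convergence gives $\mathbb E_pg\to0$ as $L\to\infty$. Letting $L\to\infty$ and then $\varepsilon\to0$ also gives $\Phi(\tilde h)\to\Phi(h)$. ∎

### E.3 Proof of Theorem 4.2

Let $q\in\mathcal Q$. Since every $\Lambda_k\ne0$, there is an open cone on which $q(z)=O(|z|^{-D-\nu(q)})$. Far out on this cone, $p_\Delta^sq^{1-s}$ is at least a positive multiple of

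$$|z|^{-D-s\nu_0+(s-1)\nu(q)}.$$

Hence $\mathscr R_s(p_\Delta;q)=\infty$ unless $q\in\mathcal Q_\nu$.

If $q\in\mathcal Q_\nu$, apply Theorem 3.1(a), or Theorem 3.2(a) after rescaling by $\Delta$. The unit ball $U$ around one of the points $\Delta x_i$ has $q(U)\le C\Delta^{-c}$, whereas $p_\Delta(U)\ge c$. Hölder's inequality gives

$$\int p_\Delta^sq^{1-s}\ge p_\Delta(U)^s\,q(U)^{1-s},$$

and taking logarithms completes the proof. ∎
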